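# Predictive control for general nonlinear stochastic systems: Closed-loop guarantees from a safe backup and finitely many simulations per step

Claude

*Autonomous unpublished manuscript*

**Abstract**—We develop a stochastic predictive controller that meets chance constraints at every time of an infinite operation, using a fixed budget of simulated transitions per step. The dynamics need only be measurable, the noise is independent and may be unbounded, and the input constraints are hard. We assume that the noise can be sampled and that a backup controller meets the chance constraints with a known margin. No contraction metric, reachable set or mixing bound is needed for this guarantee. The controller keeps a risk account for each future time and charges every change of plan by a leave-one-out rule that is exactly unbiased and never overdraws an account. If the durations of its paired simulations have geometric tails, it also accepts, with high probability at every time, each plan that exact probabilities would accept with a margin. We construct such simulations for a class of contracting systems and for a class of non-contracting systems with Gaussian noise. For the second class, with bounded cost and a time-invariant backup, there is an optimizer with which the scheme comes arbitrarily close to the best causal policy. For margins proportional to the risk allowance, the number of rollouts is optimal up to a logarithmic factor among supervisors that see only simulation outcomes.

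## I. Introduction

Stochastic model predictive control (SMPC) repeatedly revises a plan while limiting the probability of constraint violation. For nonlinear systems, simulation is often the only accurate way to assess a plan. Guarantees for the closed loop, on the other hand, usually rest on analytical bounds, which exist only for special dynamics and can be conservative [1], [2]. This paper shows that, given a safe backup controller, a fixed amount of simulation per step gives exact guarantees for all time.

### A. Related work

Any SMPC scheme with guarantees has to answer two questions:

1) How is the risk of a single plan evaluated?
2) How do statements about single plans combine into a statement about the closed loop?

*Reachable sets:* Indirect feedback [3] answers both questions by constraining a nominal state and bounding the error offline. Köhler and Zeilinger [1] carry this over to nonlinear systems with unbounded noise. Their constructive design needs a global contraction metric, and its error bound must hold for all causal policies at once. Other nonlinear designs use a bound on the noise [4]. The mixture approximations of [5] have open-loop guarantees, and their closed-loop analysis is left open there.

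*Reconditioning:* The schemes in [6]–[8] accept a new plan if it is no riskier than the old one, given the measured state. Related risk budgets appear in [9]. The closest result is [8, Prop. 3 and Rem. 7], which covers general nonlinear systems over an infinite horizon. It needs exact conditional probabilities for all future times, and it is implemented for linear Gaussian systems.

*Sampling:* Scenario MPC [10] bounds closed-loop violations for linear dynamics, assuming that the online problem stays feasible. Statistical tests of individual plans [11], [12] apply to nonlinear systems. Each test can fail, and these failures accumulate over the revisions. The discussion in [1, Sec. VII] regards sampling as intractable for infinite operation, because the whole future has to be certified. To our knowledge, no earlier scheme overcomes this for general nonlinear systems with a fixed simulation budget.

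### B. Contribution

We assume independent noise that can be sampled and a backup controller with a known margin. For arbitrary measurable dynamics and an arbitrary causal optimizer, the proposed scheme ensures (Thm. 2):

P1) Recursive feasibility and hard input constraints;

P2) Chance constraint satisfaction at all times;

P3) For bounded stage costs, an average cost within a chosen allowance of the backup's.

Rejecting every new plan would also give P1)–P3). The remaining results show that the same scheme gives up little:

- If its simulations end quickly, it accepts with high probability what exact probabilities would accept with a margin (Thm. 3). We verify this for contracting systems with an open-loop backup and Lipschitz outputs (Prop. 1). We also verify it for systems with nondegenerate additive Gaussian noise that contract only at large distances (Prop. 2).
- For the second class, with bounded cost and a time-invariant backup, some optimizer attains the optimal average cost up to any tolerance (Thm. 4).
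- For margins proportional to the allowance, no supervisor that sees only simulation outcomes can save more than a logarithmic factor of rollouts in the worst case (Thm. 5).

The central new step is the charging rule of Lemma 1. It is unbiased even though the same samples decide whether the plan is accepted, and it keeps infinitely many accounts nonnegative with certainty.

*Outline:* Section II states the problem. Section III treats exact probabilities, and Section IV replaces them by simulations, which Section V constructs. Sections VI and VII summarize and discuss the design. Section VIII gives the lower-bound example and Section IX concludes.

*Notation:* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$ and $x(a{:}b)$ for a finite sequence. Further, $[z]_+=\max\{z,0\}$, $\mathrm{sat}(z)=\min\{[z]_+,1\}$, and $\Phi$ is the standard normal distribution function. Inequalities, absolute values and positive parts of vectors are componentwise. All sets, maps and parametrizations are Borel measurable.

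## II. Problem formulation

The plant is
$$x(k+1)=f(x(k),u(k),w(k)),\qquad x(0)=x_0, \tag{1}$$
with measured state $x(k)\in\mathbb R^n$, input $u(k)\in\mathbb U\subseteq\mathbb R^m$ and noise $w(k)$. The controller can evaluate $f$.

**Assumption 1** (Stochastic noise). The variables $w(k)$ are independent, and the controller can draw independent samples from each of their distributions.

For a set $\mathbb X$ and a level $p\in(0,1)$, we require
$$\Pr[x(k)\in\mathbb X]\ge p\qquad\forall k\ge0. \tag{2}$$
Probabilities refer to the noise and to the controller's own random numbers. As in [1], the benchmark is
$$J^\star=\inf\ \limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\mathbb E[\ell(x(k),u(k))], \tag{3}$$
where $\ell$ is a stage cost. The infimum is over causal, possibly randomized policies with values in $\mathbb U$ that satisfy (2).

To treat constraints and cost together, we monitor an output
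$$y(t)=\varphi\big(x(t-W{:}t),\,u(t-W{:}t-1)\big)\in[0,1]^r \tag{4}$$
with window $W\ge0$ and fixed values at negative times. Its first component satisfies $y_1(t)\ge\mathbf 1\{x(t)\notin\mathbb X\}$. For P3), we take $\ell\in[0,1]$ and $W\ge1$, and let $y_2(t)$ be the mean of the last $W$ stage costs.

A *backup* is a feedback $u(k)=\kappa_k(x(k))\in\mathbb U$. A superscript b marks the trajectory that it generates from $x_0$. We fix an eventually constant sequence of *allowances* $\eta(t)\in(0,1]^r$.

**Assumption 2** (Backup margin). $\mathbb E[y_1^{\rm b}(t)]+\eta_1(t)\le1-p$ for all $t\ge0$.

This assumption concerns one fixed controller, which may perform poorly. It says nothing about recovery from states that the optimizer may visit.

## III. SMPC using risk accounts – the case of exact probabilities

A *plan* at time $k$ is a causal, possibly randomized control law with values in $\mathbb U$ that can be simulated and that equals the backup from time $k+N$ on. The basic example is a sequence of $N$ inputs followed by the backup.

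At time $k$, the controller holds a plan $\pi^{k-1}$, where $\pi^{-1}=\kappa$. An *optimizer*, meaning any causal rule, may submit a candidate $\tilde\pi^k$. A *supervisor* then causally chooses $B_k\in\{0,1\}$. The new plan $\pi^k$ is $\tilde\pi^k$ if $B_k=1$ and $\pi^{k-1}$ otherwise, and it supplies $u(k)$.

Let $\mathcal F_k$ be generated by $w(0{:}k-1)$ and all random numbers drawn before the supervisor acts at time $k$. Let $R_k(\pi,t)$ be the expectation of $y(t)$ given $\mathcal F_k$ if $\pi$ is followed from time $k$ on. The candidate changes this expectation by
$$\Delta_k(t)=R_k(\tilde\pi^k,t)-R_k(\pi^{k-1},t). \tag{5}$$
Note that $\Delta_k(t)=0$ for $t\le k$. If there is no candidate, we set $B_k=0$ and $\Delta_k=0$. The *ideal balance* of the account for time $t$ is
$$s_k^\circ(t)=\eta(t)-\sum_{l<k}B_l\Delta_l(t).$$

**Theorem 1.** Let Assumption 1 hold. For every optimizer, every supervisor and every $t\ge0$,
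$$\mathbb E[y(t)]=\mathbb E[y^{\rm b}(t)]+\sum_{k<t}\mathbb E[B_k\Delta_k(t)]. \tag{6}$$
In particular, (2) holds under Assumption 2 if only candidates with
$$\Delta_k(t)\le s^\circ_k(t)\qquad\forall t>k \tag{7}$$
are accepted. In that case the held plan always satisfies (7).

*Proof.* **Identity:** The noise $w(k)$ is independent of everything drawn up to and including the decision $B_k$. For $k<t$, the tower property therefore gives
$$\mathbb E[R_{k+1}(\pi^k,t)]=\mathbb E[R_k(\pi^k,t)]=\mathbb E[R_k(\pi^{k-1},t)]+\mathbb E[B_k\Delta_k(t)].$$
Sum over $k<t$, and use $R_0(\kappa,t)=\mathbb E[y^{\rm b}(t)]$ and $R_t(\pi^{t-1},t)=y(t)$.

**Constraints:** Rule (7) keeps $s_k^\circ\ge0$, so the sum in (6) is at most $\eta(t)$. The held plan has $\Delta_k=0$. ∎

Theorem 1 is the reconditioning argument of [7], [8] with unused risk carried forward, and (6) is a performance difference identity in the sense of [13]. The difficulty lies in implementing (7).

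Simply replacing probabilities by sample means fails for every sample size. Consider $x(k+1)=\max\{x(k),u(k)w(k)\}$ with $x_0=0$, $\mathbb U=\{0,1\}$, $\mathbb X=\{0\}$ and Bernoulli noise of mean $\epsilon\in(0,1)$. The backup $u=0$ has no risk. Suppose the candidate "apply $u=1$ once" is accepted whenever $M$ rollouts show no violation. Then
$$\Pr[x(k)\in\mathbb X]=\big(1-\epsilon(1-\epsilon)^M\big)^k\to0.$$

## IV. Tractable SMPC scheme

### A. Auditing a candidate

**Definition 1** (Experiment). An experiment for the pair $(\tilde\pi^k,\pi^{k-1})$ is a simulation that produces $D(k+1),D(k+2),\ldots\in[-1,1]^r$, using at most two simulated transitions per step. It may stop after $\tau$ steps, in which case $D(t)=0$ for $t>k+\tau$. Otherwise $\tau=\infty$. It satisfies
$$\mathbb E[D(t)\mid\mathcal F_k]=\Delta_k(t)\qquad\forall t>k.$$

An experiment exists for every system. Simulate both plans from $x(k)$ with the same fresh noise and record the difference of the outputs. If the states coincide at some time $t_0\ge k+N$, stop at time $t_0+W$. Section V gives experiments that stop quickly.

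An *audit* has integer parameters $M,L\ge1$ and a width $b>0$ with $\gamma:=3/(Mb)\le1$. Given balances $s(t)\ge0$ for $t>k$, it starts $M$ independent experiments $D^1,\dots,D^M$ and runs each for at most $L$ steps. Set $\hat D^i=D^i$ if experiment $i$ has stopped. Otherwise, set all entries of $\hat D^i$ to one. For $I\subseteq\mathbb I_{[1,M]}$, define
$$Z(I)=\inf_{j\in\mathbb I_{[1,r]},\,t>k}\Big\{s_j(t)-\Big[\frac1M\sum_{i\in I}\hat D^i_j(t)\Big]_+-\frac\gamma M\sum_{i\in I}|\hat D^i_j(t)|\Big\}. \tag{8}$$
Write $Z$ for the value with all experiments and $Z_{-i}$ for the value without experiment $i$. Put
$$a_i=\mathrm{sat}\Big(\frac{Z_{-i}-2/M}{b}\Big),\qquad \bar a=\frac1M\sum_{i=1}^Ma_i. \tag{9}$$
The candidate is accepted ($B=1$) with probability $\bar a$, using a fresh random number. Whether or not it is accepted, the accounts are charged
$$c(t)=\frac1M\sum_{i=1}^M(B+a_i-\bar a)\,D^i(t). \tag{10}$$
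The decision needs only the first $L$ steps, whereas the charge uses the complete experiments. Negative charges are refunds.

**Lemma 1.** For every audit and every $t>k$,

a) $c(t)\le s(t)$ for all outcomes;

b) $\mathbb E[c(t)\mid\mathcal F_k]=\mathbb E[B\mid\mathcal F_k]\,\Delta_k(t)$.

*Proof.* Removing one experiment changes the positive part in (8) by at most $1/M$. It lowers the last subtracted term by an amount in $[0,\gamma/M]$. These bounds are uniform in $(j,t)$, so they pass to the infimum. With (9), this gives
$$-\frac1M\le Z_{-i}-Z\le\frac2M,\qquad |a_i-\bar a|\le\frac{3}{Mb}=\gamma. \tag{11}$$

**Part a):** If all $a_i$ vanish, then $B=0$ and $c=0$. Otherwise $Z_{-i}>2/M$ for some $i$, and (11) gives $Z>0$. Since $D^i\le\hat D^i$ and $|D^i|\le|\hat D^i|$,
$$c(t)\le\Big[\frac1M\sum_i\hat D^i(t)\Big]_++\frac\gamma M\sum_i|\hat D^i(t)|\le s(t).$$

**Part b):** We condition on $\mathcal F_k$ throughout. Given the complete experiments, $B-\bar a$ has mean zero. Moreover, $a_i$ is a function of the other experiments and is therefore independent of $D^i$. Hence
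$$\mathbb E[c(t)]=\frac1M\sum_i\mathbb E[a_iD^i(t)]=\mathbb E[\bar a]\,\Delta_k(t)=\mathbb E[B]\,\Delta_k(t).\qquad∎$$

The term $a_i-\bar a$ in (10) pays for the selection bias, in the spirit of covariance penalties and cross-validation [14]. The randomized threshold keeps this term small, much as randomization stabilizes adaptive data analysis [15].

### B. Closed-loop guarantees

The controller starts with balances $\eta(t)$. An audit remains *open* while one of its experiments is running. At each later sampling instant, an open audit advances its unfinished experiments by up to $L$ steps. During this time the held plan is followed and no candidate is considered. When the last experiment stops, the charge is booked.

Let $c_k$ be the charge of the audit started at time $k$. We set $c_k=0$ if there is no such audit, and $c_k(t)=0$ for $t\le k$. Define
$$s_k(t)=\eta(t)-\sum_{l<k}c_l(t).$$
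Whenever a new audit starts, all earlier ones are closed. The controller then knows $s_k$, which differs from $\eta$ in finitely many entries. Thus (8) is a finite computation.

The optimizer is arbitrary. A natural choice is
$$\min_\pi\ \hat J_k(\pi)\quad\text{s.t.}\quad\hat\Delta_k(\pi,t)\le[s_k(t)-6b]_+,\quad t\in\mathbb I_{[k+1,k+L]}. \tag{12}$$
Here $\pi$ ranges over a family of plans containing $\pi^{k-1}$, and $\hat J_k$ is, for example, a certainty-equivalent cost. The function $\hat\Delta_k$ is any approximation of (5) that vanishes at $\pi^{k-1}$, for example one based on linearization.

**Theorem 2.** Let Assumption 1 hold. For every measurable $f$, every optimizer, every choice of experiments and all $M,L,b$ with $Mb\ge3$, the audits use at most $2ML$ simulated transitions per sampling instant. All balances stay nonnegative, and
$$\mathbb E[y(t)]=\mathbb E[y^{\rm b}(t)]+\eta(t)-\mathbb E[s_t(t)]\qquad\forall t\ge0. \tag{13}$$
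Furthermore:

P1) Problem (12) is always feasible, and $u(k)\in\mathbb U$.

P2) Under Assumption 2, the chance constraints (2) hold.

P3) If $\ell\in[0,1]$, $y_2$ is the windowed cost and $\eta_2$ is constant, then for every positive multiple $T$ of $W$,
$$\frac1T\sum_{k<T}\mathbb E[\ell(x(k),u(k))]\le\frac1T\sum_{k<T}\mathbb E[\ell(x^{\rm b}(k),u^{\rm b}(k))]+\eta_2.$$

*Proof.* **Balances:** We regard all random numbers of an experiment as drawn when it starts. They are independent of the plant noise, so Theorem 1 applies. The charge $c_k$ is then well defined and $\mathcal F_{k+1}$-measurable, even if its audit never closes. Whether an audit starts at time $k$ is $\mathcal F_k$-measurable. Lemma 1a) and induction give $s_k\ge0$.

**Identity:** Lemma 1b) gives $\mathbb E[c_k(t)]=\mathbb E[B_k\Delta_k(t)]$. Inserting this in (6) yields (13).

**Feasibility and effort:** The held plan is feasible in (12), and all plans take values in $\mathbb U$. At most one audit runs at any time.

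**Constraints and cost:** By (13), $\mathbb E[y(t)]\le\mathbb E[y^{\rm b}(t)]+\eta(t)$. The first component gives P2). Averaging the second over $t=W,2W,\dots,T$ gives P3). ∎

The guarantee involves no confidence parameter. Since (13) is an equality, the expected charges equal the true increase in risk. Sampling errors do not use up the allowance on average, however many plans are tested.

**Remark 1** (Unknown margin). Let $r=1$, let $\eta$ be constant, and put $\sigma=1/(2\sqrt M)$. Run $M$ independent backup trajectories $L$ steps ahead of the plant, with sample mean $\hat y(t)$. Deposit $[1-p-\eta-\sigma-\hat y(t)]_+$ in account $t$ when it becomes available. The proof above applies with $\eta$ increased by the expected deposit. As $\mathbb E|\hat y(t)-\mathbb E[y^{\rm b}(t)]|\le\sigma$, we get
$$\mathbb E[y(t)]\le\max\{1-p,\ \mathbb E[y^{\rm b}(t)]+\eta+\sigma\}.$$
Thus the backup's risk need not be known in advance.

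### C. Conservatism

We now compare the audit with the exact rule (7). Suppose that all experiments satisfy
$$\Pr[\tau>h\mid\mathcal F_k]\le q(h),\qquad Q_L:=\sum_{h\ge L}q(h)<\infty. \tag{14}$$
Let $v_k(t)=\mathbb E[\,|D(t)|\mid\mathcal F_k]$ if an audit starts at time $k$, and $v_k(t)=0$ otherwise or if $t\le k$. For differences of violation indicators, this is the probability that the two simulated plans disagree. A candidate is *$(b,V)$-admissible* if
$$s_k^\circ(t)-[\Delta_k(t)]_+\ge5b,\qquad\sum_{l\le k}v_l(t)\le V\qquad\forall t>k. \tag{15}$$
The first condition says that the ideal balance is at least $5b$ before and after the change. The second always holds for $V\ge Q_0$, because $v_l(t)\le q(t-l-1)$. It holds with much smaller $V$ when violations are rare or revisions are small.

**Theorem 3.** Let Assumption 1 and (14) hold. Suppose that $\eta(t)\ge5b$ for all $t$, $V\ge b$ and $M\ge6V/b^2$. Let $F_k$ be the event that an earlier audit is open at time $k$, or that a $(b,V)$-admissible candidate is rejected at time $k$. For every optimizer and every $k\ge0$,
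$$\Pr[F_k]\le3rL\exp\Big(-\frac{Mb^2}{72V}\Big)+2MQ_L. \tag{16}$$

*Proof.* The conditions imply $\gamma\le b/(2V)\le1/2$ and $\gamma^2V\le2/M$. In Parts I and II we fix one account $(j,t)$ and omit it from the notation.

**Part I: One audit.** Condition on $\mathcal F_l$ and suppose that $v=v_l\le V$. Let $\bar D$ and $\bar A$ be the sample means of $D^i$ and $|D^i|$. If $|Y|\le1$ and $\mathbb E[Y^2]\le v$, then $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\mathbb E[e^{\nu(Y-\mathbb EY)}]\le e^{\nu^2v},\qquad|\nu|\le1. \tag{17}$$
This applies to $Y=D^i$ and $Y=|D^i|$. Markov's inequality with $\nu=b/(2V)$ yields
$$\Pr[\bar D>\Delta_l+b]\le e^{-Mb^2/(4V)},\qquad\Pr[\gamma\bar A>b]\le e^{-Mb^2/(4V)}. \tag{18}$$
For the second bound we used that $\gamma\bar A>b$ implies $\bar A>2V\ge v+b$.

The charging error $\xi=c_l-B_l\Delta_l$ has mean zero by Lemma 1b). By (10) and (11),
$$|\xi|\le|\bar D-\Delta_l|+|\bar A-v|+\gamma v.$$
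Let $0\le\alpha\le M/3$ and $z=9\alpha^2v/M$. Convexity of $\cosh$ gives
$$\mathbb E\cosh(\alpha\xi)\le\tfrac13\Big(\mathbb E\cosh\big(3\alpha(\bar D-\Delta_l)\big)+\mathbb E\cosh\big(3\alpha(\bar A-v)\big)+\cosh(3\alpha\gamma v)\Big)\le e^z.$$
The first two terms are bounded by (17) with $\nu=\pm3\alpha/M$. The third uses $\cosh x\le e^{x^2/2}$ and $\gamma^2v\le2/M$. Since $e^x\le2\cosh x-1+x$ and $\mathbb E\xi=0$,
$$\mathbb E[e^{\alpha\xi}]\le2e^z-1\le e^{18\alpha^2v/M}. \tag{19}$$

**Part II: Accumulated error.** Let $\chi_l$ be the indicator of $\sum_{l'\le l}v_{l'}\le V$. It is $\mathcal F_l$-measurable, and $\sum_l\chi_lv_l\le V$. By (19),
$$\exp\Big(\sum_{l<k}\chi_l\big(\alpha\xi_l-18\alpha^2v_l/M\big)\Big)$$
is a supermartingale in $k$. We have $s_k^\circ-s_k=\sum_{l<k}\xi_l$. Markov's inequality with $\alpha=Mb/(36V)$ therefore gives
$$\Pr[s_k<s_k^\circ-b,\ \chi_k=1]\le e^{-Mb^2/(72V)}. \tag{20}$$

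**Part III: All accounts.** An audit started at $l<k$ is open at time $k$ only if one of its experiments has $\tau>(k-l)L$. The probability that this occurs for some $l$ is at most $MQ_L$. Likewise, some experiment started at a time $l\le k$ has $\tau>k+L-l$ with probability at most $MQ_L$.

Exclude these two events, and let the candidate at time $k$ be admissible. Then $\hat D^i=D^i$, and for $t>k+L$ the expression in (8) equals $\eta_j(t)\ge5b$. For each of the remaining $rL$ accounts, exclude the three events in (18) and (20). The expression in (8) with all experiments is then at least $5b-3b$. Hence $Z\ge2b$, and (11) gives
$$Z_{-i}-2/M\ge2b-3/M\ge b.$$
Thus all $a_i=1$ and the candidate is accepted. Adding the excluded probabilities gives (16). ∎

The bound is uniform in time. It also holds if earlier candidates were inadmissible or were chosen to exploit earlier sampling errors.

## V. Short experiments using couplings

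We now construct experiments that satisfy (14) with
$$q(h)=\min\{1,\,C\varrho^{\,h-N-W}\}, \tag{21}$$
where $C\ge1$ and $\varrho\in(0,1)$ do not depend on $N$. Random truncation and exact merging are borrowed from unbiased Markov chain simulation [16], [17].

### A. Contracting systems

The first class uses the metric conditions of [1, Thm. 3].

**Proposition 1.** Let $f(x,u,w)=f(x,u,0)+Gw$ be continuously differentiable in $x$, with Jacobian $A(x,u)$, and uniformly Lipschitz in $u$. Suppose that a matrix function $P$ with uniform positive definite lower and upper bounds satisfies, for all $x,u,w$,
$$P(x+Gw)=P(x),\qquad A(x,u)^\top P(f(x,u,0))A(x,u)\preceq\rho P(x),$$
with $\rho\in(0,1)$. Let $\mathbb U$ be compact, let the backup be an open-loop sequence, and let $\varphi$ be uniformly Lipschitz in the states. Given the constants in these conditions, one can construct an experiment satisfying (21) with $\varrho=\sqrt\rho$.

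*Proof.* The two conditions give $A^\top P(f(x,u,w))A\preceq\rho P(x)$ for every $w$. For fixed inputs and noise, the $h$-step map is therefore Lipschitz with a constant proportional to $\varrho^h$.

Simulate both plans with common noise, and denote their outputs by $\tilde y$ and $y$. Their inputs differ only in the first $N$ steps. Exchanging these inputs one at a time and summing a geometric series bounds the state difference after $h\ge N$ steps by a known multiple of $\varrho^{h-N}$. Hence $|\tilde y(k+h)-y(k+h)|\le q(h)$ for a known $C$.

Draw $\tau$ independently with $\Pr[\tau\ge h]=q(h)$, and set
$$D(k+h)=\frac{\tilde y(k+h)-y(k+h)}{q(h)},\qquad h\le\tau.$$
This is bounded by one and unbiased, and $\Pr[\tau>h]\le q(h)$. ∎

A suitable first output is $[1-\mathrm{dist}(x(t),\mathbb R^n\setminus\mathbb X)/\epsilon]_+$ with $\epsilon>0$.

### B. Non-contracting systems

Let $f(x,u,w)=F(x,u)+w$ with $w\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. Suppose that for some norm, some $\lambda\in[0,1)$ and some $g>0$,
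$$\|F(x,u)-F(x',u')\|\le\lambda\|x-x'\|+g\qquad\forall x,x',u,u'. \tag{22}$$
This includes every bounded measurable perturbation of a stable linear system. Such systems may be discontinuous or chaotic, or have several equilibria.

We use the reflection coupling of [17], [18]. For two copies with means $m=F(x,u)$ and $m'=F(x',u')$, let $d=\Sigma^{-1/2}(m-m')$. Draw $\zeta$ from the standard normal density $\mathsf n$ and set $x_+=m+\Sigma^{1/2}\zeta$. With probability $\min\{1,\mathsf n(\zeta+d)/\mathsf n(\zeta)\}$, set $x'_+=x_+$. Otherwise, set
$$x'_+=m'+\Sigma^{1/2}\Big(\zeta-2\frac{d^\top\zeta}{d^\top d}\,d\Big).$$
The normalized noise of the second copy has density $\min\{\mathsf n(z),\mathsf n(z-d)\}+[\mathsf n(z)-\mathsf n(z-d)]_+=\mathsf n(z)$. Both copies thus follow (1). They merge with probability $2\Phi(-\sqrt{d^\top d}/2)$.

**Proposition 2.** For this class, consider two coupled copies started at $x$ and $x'$ whose inputs agree whenever their states agree. There are $C_0\ge1$ and $\varrho\in(0,1)$ such that
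$$\Pr[\text{not merged after }h\text{ steps}]\le C_0(1+\|x-x'\|)\varrho^h. \tag{23}$$
The experiment that uses common noise for $N$ steps, then uses this coupling, and stops $W$ steps after merging satisfies (21).

*Proof.* We use a distance with a jump at zero, as in [18]. Let $e=x-x'$. If the copies do not merge, then $d^\top d+2d^\top\zeta>0$, so $e_+$ is a positive multiple of $m-m'$. Since $\mathbb E[e_+]=m-m'$,
$$\mathbb E\|e_+\|=\|m-m'\|\le\lambda\|e\|+g.$$
Let $R_0=2g/(1-\lambda)$. For $\|e\|\le R_0$, the merging probability is at least some $p_0>0$. Put $K=2g/p_0$ and $\Psi(e)=\|e\|+K\mathbf 1\{e\ne0\}$. Then
$$\mathbb E\Psi(e_+)\le\begin{cases}\lambda\|e\|+K(1-p_0/2),&0<\|e\|\le R_0,\\[2pt] \frac{1+\lambda}2\|e\|+K,&\|e\|>R_0,\end{cases}$$
and $e=0$ is absorbing. Thus $\mathbb E\Psi(e_+)\le\varrho\Psi(e)$ for some $\varrho<1$. Markov's inequality gives (23).

In the experiment, the $N$ steps with common noise leave $\|e\|\le g/(1-\lambda)$. After that, both copies use the backup, so (23) gives (21). ∎

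Running this experiment requires no knowledge of the norm, $\lambda$, $g$ or $\varrho$.

## VI. Overall algorithm

### A. Summary of theoretical properties

**Algorithm 1** (SMPC with audited risk accounts)

*Offline:* Choose the backup, the allowances and $N,M,L,b$. Set $s=\eta$ and hold the backup as the plan.

*Online, at each time $k$:*

1. Measure $x(k)$.
2. If an audit is open, advance it. Otherwise, ask the optimizer for a candidate, for example from (12). If one is submitted, start an audit and decide by (8)–(9).
3. If the audit has just closed, subtract (10) from $s$.
4. Apply the input of the held plan.

**Corollary 1.** Let Assumptions 1–2 and the conditions of Proposition 1 or 2 hold. Take $\beta\in(0,1)$, $b>0$ with $5b\le\eta(t)$ for all $t$, and $V=N+W+C/(1-\varrho)$. There is an $L\ge N+W$ such that
$$M=\Big\lceil\frac{72V}{b^2}\ln\frac{6rL}\beta\Big\rceil\quad\text{satisfies}\quad4MC\varrho^{L-N-W}\le(1-\varrho)\beta.$$
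With these parameters, Theorem 2 applies and $\Pr[F_k]\le\beta$ for all $k$. The second condition in (15) holds automatically.

*Proof.* Such an $L$ exists because $M$ grows only logarithmically in $L$. By (21), $Q_0\le V$, and each term in (16) is at most $\beta/2$. ∎

A wrong guess of $C$ or $\varrho$ when choosing $M$ and $L$ affects only how often candidates pass. It cannot invalidate P1)–P3).

### B. Attainable performance

The accounts impose conditions along each trajectory, whereas (2) only constrains marginal probabilities. For the second class, this costs nothing in the long run.

**Theorem 4.** Consider the class of Section V-B under Assumption 1. Let $\ell\in[0,1]$ and $y(t)=\mathbf 1\{x(t)\notin\mathbb X\}$. Let the backup be time-invariant with $\mathbb E[y^{\rm b}(t)]\le1-p-\eta_0$ for all $t$ and some $\eta_0>0$. For every $\epsilon\in(0,1)$, there are allowances, parameters and an optimizer with which Algorithm 1 satisfies (2) and has average cost at most $J^\star+6\epsilon$.

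*Proof.* **Preliminaries:** By (22), every policy satisfies $\mathbb E[\|x(k+h)\|\mid\mathcal F_k]\le\|x(k)\|+C_1$ for a constant $C_1$. Choose $R$ such that $\Pr[\|x(k)\|>R]\le\epsilon$ for all policies and all $k$.

Let $P_h(x)$ be the probability of a violation at the end of $h$ backup steps from $x$. By (23), $|P_h(x)-P_h(x')|\le C_0(1+\|x-x'\|)\varrho^h$. Since $P_{h+i}(x_0)=\mathbb E[P_h(x^{\rm b}(i))]$, the sequence $P_h(x_0)$ is Cauchy. Its limit $\bar y$ satisfies
$$|P_h(x)-\bar y|\le C_2(1+\|x\|)\varrho^h. \tag{24}$$
Put $\bar\eta=1-p-\bar y\ge\eta_0$. For large $k_0$, Assumption 2 holds with $\eta(t)=\eta_0$ for $t<k_0$ and $\eta(t)=(1-\epsilon/4)\bar\eta$ for $t\ge k_0$. Theorem 2 then gives (2).

**Candidates:** Fix a feasible policy $\pi^\star$ with average cost at most $J^\star+\epsilon$. Let $N=S+T$, with integers $S,T$ chosen below. At times $k=k_0,k_0+N,\dots$ with $\|x(k)\|\le R$, the optimizer submits the following plan.

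With probability $\epsilon$, it follows the backup. Otherwise it draws $i$ uniformly from $\mathbb I_{[0,S-1]}$ and follows the backup for $i$ steps. For the next $T$ steps, it runs $\pi^\star$ on a virtual copy started at $x_0$ and applies the same inputs to the plant. The virtual noise is generated from the observed plant noise by the reflection coupling. The plan then returns to the backup.

**Admissibility:** At these times, the held plan is the backup. The virtual copy has the law of the closed loop under $\pi^\star$. Given $i$, (23) and (24) bound the increase of the violation probability at time $k+i+h$ by
$$0\ \ (h\le0),\qquad\bar\eta+C_3\varrho^h\ \ (0<h\le T),\qquad C_3\varrho^{h-T}\ \ (h>T).$$
Here and below, constants may depend on $R$ but not on $S$ or $T$. Averaging over $i$ gives, for $t>k$,
$$[\Delta_k(t)]_+\le(1-\epsilon)\bar\eta\,\mathbf 1\{t\le k+N\}+\frac{C_4}S\varrho^{[t-k-N]_+}.$$
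Submissions are at least $N$ steps apart, so $\sum_k[\Delta_k(t)]_+\le(1-\epsilon)\bar\eta+C_5/S$. Choose $S$ with $C_5/S\le\epsilon\bar\eta/4$. Then $s^\circ_k(t)-[\Delta_k(t)]_+\ge\epsilon\bar\eta/2$, so all candidates satisfy the first condition in (15) with $b=\epsilon\eta_0/10$.

**Cost:** By (23), the plant and the virtual copy differ for at most $C_6$ steps in expectation. Choose $T$ such that $S+C_6\le\epsilon T$ and the mean expected cost of $\pi^\star$ over its first $T$ steps is at most $J^\star+2\epsilon$. Then choose $M,L$ from Corollary 1 with $\beta=\epsilon$.

A block of $N$ steps in which $\pi^\star$ is executed has conditional expected cost at most $N(J^\star+3\epsilon)$. Execution fails only if $\|x(k)\|>R$, if $F_k$ occurs, or if the plan itself selects the backup. These events have total probability at most $3\epsilon$, and $\ell\le1$. ∎

This is an existence result. It does not provide an efficient optimizer.

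## VII. Discussion

*Relation to reachable sets:* The design in [1] needs only a covariance bound on the noise and solves one deterministic problem per step. Algorithm 1 needs a noise sampler and many simulations. In return, its guarantee needs no structure in the dynamics and no moments of the noise. Each plan is charged for its own risk, so no bound over all policies is required.

*Relation to scenario methods:* The audit samples do not enter the optimization problem, and they can be simulated in parallel. Their number does not depend on the number of decision variables or on convexity. The candidate may come from a local solver or a learned controller.

*Parametric uncertainty:* Theorems 1–3 use Assumption 1 only for the tower property of $R_k$ and for the existence of experiments. They therefore extend to correlated noise and to unknown parameters with a prior, provided the future can be sampled exactly given the observations. Probabilities then include the prior.

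*Limitations:* The simulator must be correct, and P3) needs bounded costs. Very small allowances need many samples. In Proposition 2, merging can be slow when the noise is weak relative to $g$. The number of stored balances is finite but has no deterministic bound. If an experiment never stops, the controller stays safe but stops revising its plan.

## VIII. Example: How many rollouts are necessary

We call a supervisor *black-box* if it handles states and plans only as uninformative labels. It may request an independent simulated transition from any real or simulated state, under the backup or any plan submitted so far. It receives a label for the successor and learns whether that successor violates the constraint. It may know the system, but it does not know the optimizer.

Fix $N\ge1$ and $\theta\in(0,1]$. The state contains a clock, a violation flag and accumulators $z_0,\dots,z_N$, initially zero. For $k<N$,
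$$z_j(k+1)=z_j(k)+\mathbf 1\{j\le k\}\,w_j(k),$$
with independent $w_j(k)\sim\mathcal N(0,1/N)$. Only the input $u(N)=(j,o)\in\mathbb I_{[0,N]}\times\mathbb R$ has an effect. It causes a violation at time $N+1$ with probability
$$\theta\,\psi(o+z_j(N)),\qquad\psi=(1+\Phi)/4.$$
There are no violations at other times, and afterwards the state is reset to a fixed point. The backup uses $(0,0)$, and $y$ is the violation indicator. A *rollout* is a simulated transition to time $N+1$. Other simulated transitions are free.

For $\mu\in[0,1]$, set $o_0=0$ and
$$o_k=o_{k-1}+w_{k-1}(k-1)+\mu/N.$$
The optimizer $\mathcal O_\mu$ submits $u(N)=(k,o_k)$ at times $k=1,\dots,N$ and stops at the first rejection. Gaussian integration gives
$$\Delta_k(N+1)=\frac\theta4\Big[\Phi\Big(\frac{o_k}{\sigma_k}\Big)-\Phi\Big(\frac{o_k-\mu/N}{\sigma_k}\Big)\Big],\qquad\sigma_k^2=2-\frac kN. \tag{25}$$

The candidates of $\mathcal O_0$ thus add no risk. Take a constant allowance $\eta\le\theta$ and experiments consisting of two independent runs up to time $N+1$. The candidates are then $(\eta/5,V)$-admissible with $V=N\theta$. By Theorem 3 with $L=N$, Algorithm 1 accepts all of them with probability at least $1-\beta$, using
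$$O\big(V\eta^{-2}\ln(2N/\beta)\big)$$
rollouts per candidate. With these experiments it is a black-box supervisor.

**Theorem 5.** There are absolute constants $c_1,c_2>0$ such that the following holds for $0<\eta\le c_1\theta/4$ and $0<\beta\le e^{-5}$. Suppose that a black-box supervisor for this system uses at most $N\bar M$ rollouts in total and

a) ensures $\mathbb E[y(N+1)]\le\mathbb E[y^{\rm b}(N+1)]+\eta$ for every optimizer;

b) accepts all candidates of $\mathcal O_0$ with probability at least $1-\beta$.

Then $\bar M\ge c_2V\eta^{-2}\ln(1/\beta)$.

*Proof.* Let $c_1=\Phi'(3)/(4\sqrt2)$ and $\mu=4\eta/(c_1\theta)\le1$. Let $A$ be the event that all $N$ candidates are accepted.

**Part I: Rejection under $\mathcal O_\mu$.** By Kolmogorov's inequality, all partial sums of the variables $w_j(j)$ lie in $[-2,2]$ with probability at least $3/4$. On that event, (25) gives $\Delta_k(N+1)\ge c_1\theta\mu/N$ for each submitted candidate. In all cases $\Delta_k\ge0$. From (6) and a),
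$$\eta\ge c_1\theta\mu\,\big({\Pr}_\mu[A]-1/4\big),$$
so $\Pr_\mu[A]\le1/2$. By b) and data processing, the relative entropy of the supervisor's observations and random numbers satisfies
$$\mathrm{KL}({\Pr}_\mu\,\|\,{\Pr}_0)\ge\tfrac12\ln(1/\beta)-\ln2. \tag{26}$$

**Part II: Available information.** Reveal to the supervisor in advance $o_1,\dots,o_N$, the real increments $w_j(k)$ with $j<k$, and all Gaussian increments of its simulations. This can only increase the relative entropy. The increments of $o_k$ are independent $\mathcal N(\mu/N,1/N)$ variables and contribute $\mu^2/2$. The other revealed variables are independent of these, and their law does not depend on $\mu$.

The score $o_j+z_j(N)$ of a rollout contains at most one unrevealed variable, namely the real increment $w_j(j)=o_{j+1}-o_j-\mu/N$. Given the revealed data and earlier outcomes, the scores under the two optimizers therefore differ by at most $\mu/N$. The corresponding violation probabilities $p_\mu,p_0$ lie in $[\theta/4,\theta/2]$, and $\psi'\le1/10$. Each rollout thus contributes at most
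$$\frac{(p_\mu-p_0)^2}{p_0(1-p_0)}\le\frac{\theta\mu^2}{N^2}.$$

**Part III: Conclusion.** The chain rule and (26) give
$$\frac{\bar M\theta\mu^2}N\ge\frac12\ln\frac1\beta-\ln2-\frac12\ge\frac14\ln\frac1\beta.$$
Substituting $\mu$ proves the claim with $c_2=c_1^2/64$. ∎

For $\beta\le\min\{e^{-5},1/N\}$, the upper and lower bounds agree up to a constant. The lower bound does not cover supervisors that read the state and evaluate (25) analytically.

## IX. Conclusion

Given a noise sampler and a backup with a margin, a fixed simulation budget per step ensures chance constraints for all time, for any measurable dynamics and any optimizer. When paired simulations stop quickly, the scheme nearly reproduces the decisions of exact probabilities. For margins proportional to the allowance, it does so with a nearly optimal number of black-box rollouts. Open questions include robustness to an inexact simulator and efficient optimizers that attain the performance in Theorem 4.
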